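# Random Matrices and U-Statistics under Dependence: a Lindeberg–Feller Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A U-statistic covariance matrix of fixed degree $d$ averages $\binom nd$ rank-one matrices built from only $n$ observations. We determine when it has the same asymptotic spectrum as an average of $\binom nd$ independent ones, with no independence assumed between the $p$ coordinates. For $p\asymp n^d$, under two uniform integrability hypotheses, this happens if and only if the kernel satisfies a Lindeberg condition, and if and only if two log-determinants agree. We apply this to generalized correlation matrices of identically distributed variables. Under a pairwise weak dependence condition, we reduce their spectrum to that of sample covariance matrices, at every growth rate of $p$. For $p\asymp n^d$, we show that the null Marčenko–Pastur law maximizes a log-determinant among all joint laws, and we give necessary conditions for equality.

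## 1. Introduction

Pearson's $\rho$ and Kendall's $\tau$ belong to a family of correlation coefficients indexed by an antisymmetric function of $d$ observations, introduced by Benaych-Georges and Espana [4] after Daniels [10]. For $p$ variables observed $n$ times, the matrix of these coefficients can have rank of order $n^d$. Its spectrum can thus remain informative when $p\gg n$, whereas almost all eigenvalues of Pearson's matrix are then zero. It is suggested in [4] that higher degrees could serve to identify the null case from the spectrum at high ratios $p/n$. To decide this, one must know what the spectrum does when the variables are dependent.

Most of what is known concerns independent variables. When $p\asymp n$, the limit is an affine image of the Marčenko–Pastur (MP) law [15], for Kendall's $\tau$ by [3] and for the whole family by [4]. A second MP law appears for Kendall's $\tau$ when $p\asymp n^2$ [7]. Related results hold for other rank correlations [11], random tensors [8] and Hadamard products [5]. In all of these, the matrix is a Gram matrix of $p$ independent vectors.

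Dependence has been treated by Li, Wang and Wang [14] for Kendall's $\tau$ when $p\asymp n$, under a bound on the population matrix and two variance conditions. There, the Hoeffding decomposition [12] leaves a sum of $n$ independent rank-one terms. Spearman's matrix is studied in [6] for variables that are independent given a latent factor. For general dependence and $p\asymp n^d$, the relevant $p\times\binom nd$ matrix has neither independent rows nor independent columns, and we know of no earlier result.

We show that this case obeys a theorem of Lindeberg–Feller type (Theorem 2.1). Under two integrability hypotheses, the $n$ observations act on the spectrum as $\binom nd$ independent ones exactly when revealing $t$ of them never confines a positive share of the kernel to $n^{d-t}$ dimensions. When this fails, it always fails in the same direction: the log-determinant goes down. Theorem 2.4 applies the criterion to correlation matrices at all ratios, and Theorem 2.6 addresses the identification question. For Kendall's $\tau$ at $p\asymp n^2$, the spectrum detects any $n$ factors, linear or not, that explain a positive share of the variance, even if all population correlations are zero.

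## 2. Main results

Let $d\ge1$ be fixed. For each $n$, let $p$ be a positive integer, let $X_1,\dots,X_n$ be i.i.d. with values in a measurable space $\mathcal X$, and let $a:\mathcal X^d\to\mathbb R^p$ be measurable and either symmetric or antisymmetric. All of these may depend on $n$. Put $N=\binom nd$ and $a_I=a(X_{i_1},\dots,X_{i_d})$ for $I=\{i_1<\dots<i_d\}\subset[n]$. We compare
$$S_a=\frac1N\sum_I a_Ia_I^{\mathsf T}\qquad\text{and}\qquad \widetilde S_a=\frac1N\sum_I \tilde a_I\tilde a_I^{\mathsf T},$$
where the $\tilde a_I$ are i.i.d. copies of $a_{[d]}$, independent of the sample. Set
$$\Sigma_a=\mathbb E\big[a_{[d]}a_{[d]}^{\mathsf T}\big],\qquad M_t=\mathbb E\big[a_{[d]}a_{[d]}^{\mathsf T}\mid X_1,\dots,X_t\big].$$

For a matrix $M\succeq0$, let $\operatorname{Tr}_{>u}M$ be the sum of its eigenvalues larger than $u$, and $\kappa_r(M)$ the sum of its $r$ largest eigenvalues. We use three hypotheses.

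- **(U)** The variables $|a_{[d]}|^2/p$, indexed by $n$, are uniformly integrable.
- **(P)** $\lim_{K\to\infty}\limsup_n p^{-1}\operatorname{Tr}_{>K}\Sigma_a=0$.
- **(L)** $\mathbb E\operatorname{Tr}_{>\varepsilon n^t}M_t=o(p)$ for all $\varepsilon>0$ and $1\le t\le d-1$.

For random symmetric $p\times p$ matrices, we write $A\simeq A'$ if
$$\frac1p\operatorname{Tr}D\big[(A-z)^{-1}-(A'-z)^{-1}\big]\longrightarrow0\quad\text{in probability}$$
for all $z\in\mathbb C^+$ and all deterministic real symmetric $D$ with $\|D\|\le1$. The choice $D=\mathbf I$ compares the empirical spectral distributions (ESDs), and other choices compare eigenvectors. Finally, for $A\succeq0$, put
$$\ell(A)=\frac1p\,\mathbb E\log\det(\mathbf I+A).$$

**Theorem 2.1.** *Assume (U).*

*(a) If (L) holds, then $S_a+B\simeq\widetilde S_a+B$ for every deterministic $B\succeq0$ with $\operatorname{Tr}B=O(p)$, whatever the growth of $p$.*

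*(b) If $p/N\to q\in(0,\infty)$, then $\ell(S_a)\le\ell(\widetilde S_a)+o(1)$.*

*(c) If $p/N\to q\in(0,\infty)$ and (P) holds, the following are equivalent:*

- *(i) condition (L);*
- *(ii) $S_a\simeq\widetilde S_a$;*
- *(iii) the Lévy distance between the ESDs of $S_a$ and $\widetilde S_a$ tends to $0$ in probability;*
- *(iv) $\ell(S_a)-\ell(\widetilde S_a)\to0$.*

**Remark 2.2.** When $p\asymp n^d$, (L) amounts to $\mathbb E\,\kappa_{n^{d-t}}(M_t)=o(p)$ for $1\le t\le d-1$ (Lemma 4.1). Hypothesis (P) holds if $\|\Sigma_a\|$ is bounded, or if the ESD of $\Sigma_a$ converges together with its mean. It cannot be dropped from (c), as the case of equal coordinates shows. No concentration of quadratic forms is assumed, so the common spectrum need not be of MP type.

**Remark 2.3.** We exchange the terms one at a time, as in the Lindeberg method for resolvents and log-determinants [9, 13]. The obstacle is that $a_I$ depends on the terms $a_J$ with $J\cap I\neq\emptyset$. These fall into groups according to $J\cap I$. Condition (L) makes $a_I$ almost orthogonal to each group, but says nothing of the span of their union, since the groups may form small angles. We open these angles by tilting the vectors into a larger space. This device is adapted from Sen's work in quantum information theory [16].

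We now turn to correlation matrices, with $d\ge2$. Fix a probability space $(\mathcal S,\nu)$ and a nonzero antisymmetric $\phi\in L^2(\nu^{\otimes d})$. Let $X_i=(X_i(1),\dots,X_i(p))$, where each $X_i(k)$ has law $\nu$ and the joint law is arbitrary. For rank coefficients of continuous variables, the common marginal is no restriction.

A function on $\mathcal S^s$, applied to each of the $p$ variables, gives an $\mathbb R^p$-valued kernel of degree $s$, which we denote by the same letter. Such a kernel satisfies (U) as soon as the function is square integrable. The matrices of [4] are $\mathcal{COV}^\phi=S_\phi$ and its normalization to unit diagonal $\mathcal{COR}^\phi$ (null rows are left null). Kendall's $\tau$ is the case $\phi(x,y)=\operatorname{sgn}(x-y)$ with $\nu$ atomless. Define
$$\chi(x_2,\dots,x_d)=\int\phi(x,x_2,\dots,x_d)\,\nu(\mathrm dx),\qquad \psi=\phi-\sum_{j=1}^d(-1)^{j-1}\chi(x_1,\dots,\widehat{x_j},\dots,x_d).$$
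Both functions are antisymmetric and *degenerate*, meaning that they have mean zero in each argument. Put $\beta=\|\phi\|_2^2$ and $\sigma=\|\psi\|_2^2$.

For $f\in L^2(\nu)$, let $C_f$ be the covariance matrix of $(f(X_1(k)))_{k\le p}$. Our weak dependence condition only involves pairs of variables:

- **(W)** $\operatorname{Tr}_{>\varepsilon n}C_f=o(p)$ for all $f\in L^2(\nu)$ and $\varepsilon>0$.

It holds for instance if the maximal correlations $\rho_{kl}$ satisfy $\sum_{k,l}\rho_{kl}^2=o(np)$.

**Theorem 2.4.** *We always have $\mathcal{COR}^\phi\simeq\beta^{-1}\mathcal{COV}^\phi$. Moreover:*

*(a) Under (W), whatever the growth of $p$,*
$$\mathcal{COV}^\phi\simeq d\,\widetilde S_\chi+\widetilde S_\psi ,$$
*where the two sample covariance matrices are independent and have sample sizes $\binom n{d-1}$ and $\binom nd$.*

*(b) Let $p/N\to q\in(0,\infty)$. Let each observation carry a label $\Theta_i$ taking $o(n)$ values, the pairs $(X_i,\Theta_i)$ being i.i.d. Suppose that (W) holds with $C_f$ replaced by $C_f^\circ=\mathbb E\operatorname{Cov}(f(X_1)\mid\Theta_1)$. Then $\mathcal{COV}^\phi\simeq\widetilde S_{\phi^\circ}$, where $\phi^\circ$ is the kernel $\phi$ centered in each argument conditionally on the label of that argument.*

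**Remark 2.5.** By Lemmas 3.2, 3.4 and 3.5 below, under (W) and for $p=o(n^{d-1})$, we have $\mathcal{COV}^\phi\simeq\mathbb E\,\mathcal{COV}^\phi$. The concentration found in [4] for $d\ge3$ is thus a case of spectral consistency, which persists far beyond $p\asymp n$. Part (b) allows strong common factors, such as market or volatility regimes, which (W) excludes.

The next theorem makes no assumption on the joint law. The MP distributions are recalled in Section 4.1.

**Theorem 2.6.** *Suppose $p/N\to q\in(0,\infty)$ and $\sigma>0$. Set*
$$L_n=\frac1p\log\det(\mathbf I+\mathcal{COV}^\phi),\qquad L_*=\int\log(1+\sigma x)\,\mathbb{MP}_q(\mathrm dx).$$

*(a) We have $L_n-\mathbb EL_n\to0$ in probability and $\limsup\mathbb EL_n\le L_*$. For independent variables, $\mathbb EL_n\to L_*$.*

*(b) If $\mathbb EL_n\to L_*$, then $\|\Sigma_\psi-\sigma\mathbf I\|_1=o(p)$ in trace norm, and $\psi$ satisfies (L).*

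*(c) For Kendall's $\tau$, the kernel $\psi$ satisfies (L) if and only if (W) holds, that is, if and only if $\kappa_n(C_f)=o(p)$ for every $f\in L^2(\nu)$.*

**Remark 2.7.** Reject independence when $L_n<L_*-\delta_n$, with $\delta_n\to0$ slowly enough. This test has vanishing size. Its power tends to one against every sequence of laws for which the conclusion of (b) fails along all subsequences.

For example, split the variables into $n$ groups of nearly equal size and let $X_1(k)=\xi_{g(k)}Z_k$. Here $g(k)$ is the group of $k$, the $Z_k$ are i.i.d. standard Gaussian, and the $\xi_g$ are i.i.d. with a fixed nonconstant positive law, independent of $Z$. By sign symmetry, the population Kendall matrix is $\mathbf I$ and $\Sigma_\psi=\mathbf I/3$, exactly as under independence. But (W) fails for $f=\mathbf 1_{[-1,1]}$, so the spectrum detects the dependence.

For Gaussian copulas, the limit is explicit.

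**Corollary 2.8.** *Let $X_1\sim\mathcal N(0,R)$ for a correlation matrix $R$. Suppose that $p/N\to q\in(0,\infty)$ and that the ESD of $\Sigma_\psi$ converges to a probability measure $\mu$.*

*(a) If $\kappa_{n^{d-1}}(R)=o(p)$, then $\mathcal{COV}^\phi\simeq N^{-1}\Sigma_\psi^{1/2}ZZ^{\mathsf T}\Sigma_\psi^{1/2}$, with $Z$ a $p\times N$ standard Gaussian matrix. In particular, its ESD converges in probability to $\mathbb{MP}_q\boxtimes\mu$.*

*(b) For Kendall's $\tau$, we have $\Sigma_\psi=\frac2\pi\arcsin R-\frac4\pi\arcsin\frac R2$ entrywise. If $\mu$ has mean $1/3$, then the ESD of Kendall's matrix converges in probability to $\mathbb{MP}_q\boxtimes\mu$ if and only if $\kappa_n(R)=o(p)$.*

**Remark 2.9.** The case $R=\mathbf I$ of (b) is the limit found in [7]. In general, the deformed MP law holds exactly when the first $n$ principal components explain a vanishing share of the variance. All our results concern the global spectrum. They do not locate extreme eigenvalues, nor identify the limit of $S_a$ for a general kernel violating (L).

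## 3. Proofs

### 3.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\eta=\operatorname{Im}z$. The letters $I,J$ denote $d$-subsets of $[n]$. Put $v_I=a_I/\sqrt N$ and $\tilde v_I=\tilde a_I/\sqrt N$, and drop the subscript $a$ when it is clear.

For $T\subset I$, let $M_T=\mathbb E[a_Ia_I^{\mathsf T}\mid X_i,\ i\in T]$. Since $aa^{\mathsf T}$ is a symmetric function, $M_T$ does not depend on $I\supset T$ and has the law of $M_{|T|}$. All statements remain valid along subsequences of $n$, with the same proofs.

### 3.2. Proof of Theorem 2.1

The proof rests on three lemmas, proved in Sections 3.6–3.8. The first is non-asymptotic and only needs a second moment.

**Lemma 3.1.** *Let $\tau=p^{-1}\operatorname{Tr}\Sigma$ and $\Lambda=p^{-1}\sum_{t=1}^{d-1}\mathbb E\,\kappa_{n^{d-t}}(M_t)$. For deterministic $B\succeq0$, real symmetric $D$ with $\|D\|\le1$, and $\theta\in(0,1)$,*
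$$\Big|\frac1p\mathbb E\operatorname{Tr}D\big[(S+B-z)^{-1}-(\widetilde S+B-z)^{-1}\big]\Big|\le C\big(\theta\tau+\theta^{-d}\sqrt{\tau\Lambda}\big),$$
*where $C$ depends only on $d$, $z$ and an upper bound for $\|B\|$.*

**Lemma 3.2.** *Under (U) and (L), if $p=o(n^d)$, then $\mathbb E\|S-\Sigma\|_1+\mathbb E\|\widetilde S-\Sigma\|_1=o(p)$.*

**Lemma 3.3.** *Assume (U), $p/N\to q\in(0,\infty)$ and $\kappa_{dn^{d-1}}(\Sigma)=o(p)$. Then $\ell(S)\le\ell(\widetilde S)+o(1)$. If moreover (P) holds and $\ell(S)-\ell(\widetilde S)\to0$, then (L) holds.*

(a) We may assume $p/N\to q\in[0,\infty]$. If $q=0$, use Lemmas 3.2 and 4.2. If $q=\infty$, both $S$ and $\widetilde S$ have rank $o(p)$.

Otherwise, $\Lambda\to0$ by Lemma 4.1. Removing the eigenvalues of $B$ above $K$ is a perturbation of rank $O(p/K)$, so by Lemma 4.2 we may take $\|B\|$ bounded. Letting $n\to\infty$ and then $\theta\to0$ in Lemma 3.1 shows that the expectations merge. Lemma 4.3 concludes.

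(b) Let $\Pi$ be the orthogonal projection that annihilates the top $\lceil p/\sqrt n\rceil$ eigenvectors of $\Sigma$. Then
$$\|\Pi\Sigma\Pi\|=O(\sqrt n),\qquad \ell(S_{\Pi a})=\ell(S_a)+o(1),\qquad\ell(\widetilde S_{\Pi a})=\ell(\widetilde S_a)+o(1),\tag{1}$$
the last two by Lemma 4.2. Lemma 3.3 applies to $\Pi a$, which gives the claim.

(c) Part (a) gives (i)⇒(ii), and Lemma 4.2 gives (ii)⇒(iii)⇒(iv). Hypothesis (P) implies $\kappa_r(\Sigma)=o(p)$ for $r=o(p)$, so Lemma 3.3 gives (iv)⇒(i). ∎

### 3.3. Proof of Theorem 2.4

We use two more lemmas, proved in Sections 3.9 and 3.10.

**Lemma 3.4.** *For any joint law, $\mathbb E\|S_\phi-dS_\chi-S_\psi\|_1=O(p/\sqrt n)$.*

**Lemma 3.5.** *Assume (W) for the matrices $C_f^\circ$. For any antisymmetric $g\in L^2(\nu^{\otimes s})$, the conditionally centered kernel $g^\circ$ satisfies (U) and (L). In particular, taking a constant label, (W) implies (L) for $\chi$ and $\psi$.*

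The diagonal entries $c_k$ of $S_\phi$ have the same law, and $\mathbb E|c_k-\beta|\to0$ by the law of large numbers for U-statistics. Let $V$ be the matrix with columns $\phi_I/\sqrt N$, and let $V'$ be obtained by normalizing its nonzero rows. Then
$$\|V'-V/\sqrt\beta\|_{\mathrm F}^2\le\sum_k|1-c_k/\beta|.$$
Hence $\mathbb E\|\mathcal{COR}^\phi-S_\phi/\beta\|_1=o(p)$, which proves the first assertion.

(a) By Lemma 3.4, $S_\phi\simeq dS_\chi+S_\psi$. We may assume that $p/n^{d-1}$ either is bounded or tends to infinity. In the first case, Lemma 3.2 replaces $S_\psi$ and $\widetilde S_\psi$ by $\Sigma_\psi$, and we apply Theorem 2.1(a) to $\sqrt d\,\chi$ with $B=\Sigma_\psi$. In the second case, $S_\chi$ and $\widetilde S_\chi$ have rank $o(p)$, and we apply Theorem 2.1(a) to $\psi$.

(b) The difference $\phi-\phi^\circ$ is a signed sum of $2^d-1$ kernels, each of which depends on some argument only through its label. The vectors $\phi_I-\phi^\circ_I$ therefore span a space of dimension $o(n)\,n^{d-1}=o(p)$. Thus $S_\phi\simeq S_{\phi^\circ}$, and Theorem 2.1(a) applies to $\phi^\circ$ by Lemma 3.5. ∎

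### 3.4. Proof of Theorem 2.6

The concentration of $L_n$ is in Lemma 4.3. By Lemma 3.4, and since $S_\chi$ has rank $o(p)$, we have $S_\phi\simeq S_\psi$. Hence $\mathbb EL_n=\ell(S_\psi)+o(1)$. For independent variables, (W) holds and the vectors $\tilde\psi_I$ have i.i.d. entries. Theorem 2.1(a) and the MP theorem then give $\mathbb EL_n\to L_*$.

For a general law, let $b\in(0,1)$ be as in (9), and let $\Sigma'=\Pi\Sigma_\psi\Pi$ be as in (1). In $\widetilde S_{\Pi\psi}$, replace the rank-one terms one by one by $b\Sigma'/N$. At a given step, let $H$ be the sum of the other terms and $x=\operatorname{Tr}[\Sigma'(\mathbf I+H)^{-1}]/N$.

By Jensen's inequality, the conditional mean contribution of the rank-one term to the log-determinant is at most
$$\log(1+x)\le bx+b-1-\log b.$$
The contribution of $b\Sigma'/N$ is at least $bx-\operatorname{Tr}\Sigma'^2/(2N^2)$. Summing over the $N$ steps and using (1), Theorem 2.1(b) and the concavity of the logarithm, we get
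$$\ell(S_\psi)\le\ell(\widetilde S_\psi)+o(1)\le\ell(b\Sigma_\psi)+\frac{b-1-\log b}q+o(1)\le L_*+o(1).\tag{2}$$
This proves (a).

If $\mathbb EL_n\to L_*$, each inequality in (2) is an asymptotic equality. The ESD of $\Sigma_\psi$ has mean $\sigma$. The gap between $\log(1+bx)$ and its tangent at $\sigma$ vanishes only at $\sigma$ and grows linearly at infinity. So the last equality gives $\|\Sigma_\psi-\sigma\mathbf I\|_1=o(p)$, which implies (P). The first equality and Theorem 2.1(c) then give (L). This proves (b).

For (c), Lemma 3.5 gives one direction. For the other, we may take $\nu$ uniform on $[0,1]$. Then
$$\psi(x,y)=\operatorname{sgn}(x-y)-2(x-y)=\sum_{j\ge1}\frac2{\pi j}\sin2\pi j(x-y).$$
So every centered trigonometric polynomial can be written $f(y)=\int h(x)\psi(x,y)\,\mathrm dx$ with $h\in L^2$.

In the $L^2$ space of $X_2$, consider the vectors $f_k=f(X_2(k))$ and $g_k=\psi(X_1(k),X_2(k))$, the latter depending on $X_1$. Their Gram matrices are $C_f$ and $M_1$, and $f_k=\mathbb E_{X_1}[h(X_1(k))g_k]$. For every orthogonal projection $P$ of rank at most $n$ on that space, the Cauchy–Schwarz inequality gives
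$$\sum_k\|Pf_k\|^2\le\|h\|_2^2\;\mathbb E\sum_k\|Pg_k\|^2\le\|h\|_2^2\;\mathbb E\,\kappa_n(M_1).$$
The supremum of the left side over $P$ is $\kappa_n(C_f)$, which is therefore $o(p)$ under (L). This extends to all $f$, because $f\mapsto(\kappa_n(C_f)/p)^{1/2}$ is a seminorm that vanishes on constants and is bounded by $\|f\|_2$. ∎

### 3.5. Proof of Corollary 2.8

By Mehler's formula, $C_f$ and $\Sigma_\psi$ have the form $\sum_{j\ge1}c_jR^{\circ j}$, where $R^{\circ j}$ is the entrywise power and $c_j\ge0$. The coefficients sum to $\operatorname{Var}f$ and $\sigma$ respectively. By Lemma 4.1, $\kappa_r(R^{\circ j})\le\kappa_r(R)$. So the hypothesis of (a) implies (W), and then $S_\phi\simeq\widetilde S_\psi$.

We claim that $\widetilde S_\psi\simeq N^{-1}\Sigma_\psi^{1/2}ZZ^{\mathsf T}\Sigma_\psi^{1/2}$ as soon as $\|R\|=o(p)$. The argument is the usual one [2, 19]. For a bounded Lipschitz function $g$ on $\mathbb R^d$, the Gaussian Poincaré inequality gives $\operatorname{Var}(g_I^{\mathsf T}Ag_I)=O(p\|R\|)$, uniformly in $\|A\|\le1$. Approximating $\psi$ by such functions in $L^2$ yields
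$$\sup_{\|A\|\le1}\mathbb E\big|\psi_I^{\mathsf T}A\psi_I-\operatorname{Tr}A\Sigma_\psi\big|=o(p).$$
The same holds for a $\mathcal N(0,\Sigma_\psi)$ vector, since $\|\Sigma_\psi\|\le\sigma\|R\|$.

Now exchange the $N$ independent vectors one at a time. By (3) and (4) below, each exchange changes the mean of $\operatorname{Tr}D(\cdot-z)^{-1}$ by $o(1)$, uniformly. With Lemma 4.3, this proves the claim. Part (a) follows from the theorem recalled in Section 4.1.

The formula in (b) is [14, (4.1)], and sufficiency follows from (a). For necessity, the ESD of $\Sigma_\psi$ converges together with its mean. Hence (P) holds and $\|\Sigma_\psi\|=o(p)$. The power series of $\arcsin$ gives $\Sigma_\psi\succeq R^{\circ3}/(4\pi)$, so
$$\sum_{k,l}R_{kl}^6\le p\,\|R^{\circ3}\|=o(p^2).$$
By Hölder's inequality, $\|R\|^2\le\sum_{k,l}R_{kl}^2=o(p^2)$. The claim then shows that the ESD of $\widetilde S_\psi$ tends to $\mathbb{MP}_q\boxtimes\mu$.

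If the ESD of $S_\phi\simeq S_\psi$ has the same limit, Theorem 2.1(c) gives (L). Theorem 2.6(c) with $f(x)=x$ then gives $\kappa_n(R)=o(p)$. ∎

### 3.6. Proof of Lemma 3.1

*Step 1: tilting.* Let $\zeta_0=(1,0)$ and $\zeta_1=(\sqrt{1-\theta^2},\theta)$. For $U\subset[n]$, define the unit vector
$$\xi_U=\bigotimes_{i=1}^n\zeta_{\mathbf 1(i\in U)}\in(\mathbb R^2)^{\otimes n}.$$
Put $w_I=v_I\otimes\xi_I$ and $\tilde w_I=\tilde v_I\otimes\xi_I$. For $H\succeq0$ acting on $\mathbb R^p\otimes(\mathbb R^2)^{\otimes n}$, set
$$G(H)=(H+B\otimes\mathbf I-z)^{-1},\qquad\Phi(H)=\operatorname{Tr}\widehat D\,G(H),\qquad\widehat D=D\otimes\mathbf I.$$
Up to an additive constant that does not depend on $S$, we have $\Phi(S\otimes\xi_\emptyset\xi_\emptyset^{\mathsf T})=\operatorname{Tr}D(S+B-z)^{-1}$. Moreover,
$$\|\xi_I\xi_I^{\mathsf T}-\xi_\emptyset\xi_\emptyset^{\mathsf T}\|_1=2\sqrt{1-(1-\theta^2)^d}\le2\sqrt d\,\theta.$$
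Replacing $S\otimes\xi_\emptyset\xi_\emptyset^{\mathsf T}$ by $\sum_Iw_Iw_I^{\mathsf T}$ thus changes $\mathbb E\Phi$ by at most $2\sqrt d\,\theta p\tau/\eta^2$. The same holds for $\widetilde S$. It remains to bound the cost of exchanging the $w_I$ for the $\tilde w_I$, one at a time.

*Step 2: separating the groups.* Fix $I$ and let $H=\sum_{J\ne I}u_Ju_J^{\mathsf T}$, where each $u_J$ is $w_J$ or $\tilde w_J$ according to a deterministic choice. For $T\subsetneq I$, let
$$H_T=\sum_{J:\,J\cap I=T}u_Ju_J^{\mathsf T},$$
so that $H=\sum_TH_T$. Put $G=G(H)$ and $G_0=G(H_\emptyset)$. Note that $G_0$ is independent of $(w_I,\tilde w_I)$.

Let $\pi_0,\pi_1$ be the oblique projections of $\mathbb R^2$ defined by $\pi_j\zeta_k=\mathbf 1(j=k)\zeta_k$. Both have norm $1/\theta$. Let $\Pi_T$ act as $\pi_1$ on the tensor factors $i\in T$, as $\pi_0$ on the factors $i\in I\setminus T$, and as the identity elsewhere. Then $\Pi_Tu_J=\mathbf 1(J\cap I=T)\,u_J$, so $H_T=H\Pi_T^{\mathsf T}$. Therefore
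$$\|GH_T\|\le\|GH\|\,\|\Pi_T\|\le\Big(1+\frac{\|B\|+|z|}\eta\Big)\theta^{-d}.$$
This bound holds however large $H_T$ is, which is the purpose of the tilt.

*Step 3: removing the dependent terms.* Let $P_T$ be the orthogonal projection onto the range of $H_T$. Its rank is at most $n^{d-t}$, where $t=|T|$. For $w\in\{w_I,\tilde w_I\}$, the resolvent identity gives
$$|(G_0-G)w|=\Big|\sum_{\emptyset\ne T\subsetneq I}GH_TP_TG_0w\Big|\le C\theta^{-d}\sum_{\emptyset\ne T\subsetneq I}|P_TG_0w|.$$
The matrix $G_0^*P_TG_0$ is nonnegative, with norm at most $\eta^{-2}$ and rank at most $n^{d-t}$. It depends neither on $(X_i)_{i\in I\setminus T}$ nor on $\tilde v_I$.

Given all variables other than these, the second moment matrix of $w_I$ is $N^{-1}M_T\otimes\xi_I\xi_I^{\mathsf T}$, and that of $\tilde w_I$ is $N^{-1}\Sigma\otimes\xi_I\xi_I^{\mathsf T}$. By convexity, $\kappa_r(\Sigma)\le\mathbb E\kappa_r(M_t)$. In both cases, Lemma 4.1 thus gives
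$$\mathbb E|P_TG_0w|^2\le\frac{\mathbb E\,\kappa_{n^{d-t}}(M_t)}{\eta^2N},\qquad\text{hence}\qquad\mathbb E|(G-G_0)w|^2\le C\theta^{-2d}\,\frac{p\Lambda}N.$$

*Step 4: the exchange.* By the Sherman–Morrison formula,
$$\Phi(H+ww^{\mathsf T})-\Phi(H)=F(w,G):=-\frac{(Gw)^{\mathsf T}\widehat D\,(Gw)}{1+w^{\mathsf T}Gw}.\tag{3}$$
We have $\operatorname{Im}w^{\mathsf T}Gw=\eta|Gw|^2$, so $|F|\le1/\eta$. We also have $\operatorname{Im}(z\,w^{\mathsf T}Gw)\ge0$, so the denominator has modulus at least $\eta/|z|$, as does any average of such denominators. For quotients satisfying $|\alpha'/\gamma'|\le1/\eta$ and $|\gamma|\ge\eta/|z|$,
$$\Big|\frac\alpha\gamma-\frac{\alpha'}{\gamma'}\Big|\le\frac{|z|}\eta\Big(|\alpha-\alpha'|+\frac{|\gamma-\gamma'|}\eta\Big).\tag{4}$$
It follows that $|F(w,G)-F(w,G_0)|\le3|z|\eta^{-2}\,|w|\,|(G-G_0)w|$.

By independence, $\mathbb EF(w_I,G_0)=\mathbb EF(\tilde w_I,G_0)$. Since $\mathbb E|w|^2=p\tau/N$, Step 3 and the Cauchy–Schwarz inequality give
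$$|\mathbb EF(w_I,G)-\mathbb EF(\tilde w_I,G)|\le C\theta^{-d}\,\frac pN\sqrt{\tau\Lambda}.$$
We sum over the $N$ exchanges and divide by $p$. ∎

### 3.7. Proof of Lemma 3.2

Let $\mathcal D_t$ be the operator that centers a function of $t$ observations in each argument. The Hoeffding decomposition reads
$$S-\Sigma=\sum_{t=1}^d\binom dt\binom nt^{-1}\sum_{|T|=t}(\mathcal D_tM_t)\big((X_i)_{i\in T}\big).$$
Split $M_t=M_t'+M_t''$ spectrally, where $M_t''$ carries the eigenvalues above $\varepsilon n^t$. The contribution of $M_t''$ has mean trace norm at most $C\,\mathbb E\operatorname{Tr}M_t''$. This is $o(p)$: for $t<d$ by (L), and for $t=d$ by (U) and $p=o(n^d)$.

The summands coming from $M_t'$ are orthogonal. Their contribution therefore has mean squared Frobenius norm at most
$$Cn^{-t}\,\mathbb E\|M_t'\|_{\mathrm F}^2\le C\varepsilon\operatorname{Tr}\Sigma,$$
and so mean trace norm $O(p\sqrt\varepsilon)$. Let $\varepsilon\to0$. The matrix $\widetilde S$ is the case of degree one with $N$ observations. ∎

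### 3.8. Proof of Lemma 3.3

*The inequality.* Let $(\omega_J)$ be i.i.d. Bernoulli variables with parameter $s$, independent of the rest. Put $u_J=v_J$ if $\omega_J=1$ and $u_J=\tilde v_J$ otherwise. To a family $\mathcal A$ of $d$-sets, associate the matrix
$$\Big(\mathbf I+\sum_{J\in\mathcal A}u_Ju_J^{\mathsf T}\Big)^{-1},$$
which decreases as $\mathcal A$ grows. Denote it by $\Gamma^{(I)}$ when $\mathcal A=\{J:J\ne I\}$, and by $\Gamma^{[U]}$ when $\mathcal A=\{J:J\cap U=\emptyset\}$.

Suppose that $\Gamma'\preceq\Gamma$ are two such matrices whose families differ by at most $dn^{d-1}$ sets, and that $v$ is a copy of $v_I$ independent of the pair. By Lemma 4.1,
$$\mathbb E\,v^{\mathsf T}(\Gamma-\Gamma')v\le\delta_n:=\kappa_{dn^{d-1}}(\Sigma)/N\longrightarrow0.\tag{5}$$

Let $h(s)=\ell(\sum_Ju_Ju_J^{\mathsf T})$, which is a polynomial in $s$. By exchangeability,
$$h'(s)=\frac Np\,\mathbb E\big[\log(1+v_I^{\mathsf T}\Gamma^{(I)}v_I)-\log(1+\tilde v_I^{\mathsf T}\Gamma^{(I)}\tilde v_I)\big].$$
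In the second logarithm, (5) lets us replace $\Gamma^{(I)}$ by $\Gamma^{[I]}$ at cost $\delta_n$. We can then replace $\tilde v_I$ by $v_I$ at no cost. Integrating over $s$,
$$\ell(S)-\ell(\widetilde S)\le\frac Np\Big(\delta_n-\int_0^1\Delta(s)\,\mathrm ds\Big),\qquad\Delta(s)=\mathbb E\log\frac{1+v_I^{\mathsf T}\Gamma^{[I]}v_I}{1+v_I^{\mathsf T}\Gamma^{(I)}v_I}\ge0.$$
This proves the first assertion.

*The case of equality.* Suppose that the left side tends to zero. Choose $s=s_n\in[1/2,1]$ with $\Delta(s_n)\to0$. The variable $Y=v_I^{\mathsf T}(\Gamma^{[I]}-\Gamma^{(I)})v_I$ lies in $[0,|v_I|^2]$, and $\mathbb E[Y/(1+|v_I|^2)]\le\Delta(s_n)$. By (U),
$$\mathbb EY\longrightarrow0.\tag{6}$$

Fix $\varepsilon>0$ and $T\subset I$ with $1\le|T|=t\le d-1$. Let $Q$ be the spectral projection of $M_T$ on $(\varepsilon n^t,\infty)$. We must show that $\Sigma''=\mathbb E[M_TQ]$ has trace $o(p)$. Note that $0\preceq\Sigma''\preceq\Sigma$.

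Order the family $\mathcal J=\{J:J\cap I=T\}$, which has $\binom{n-d}{d-t}$ elements. For $J\in\mathcal J$, let $\Gamma_J$ be the matrix associated with the sets disjoint from $I$ together with the elements of $\mathcal J$ preceding $J$. Telescoping with the Sherman–Morrison formula,
$$\Gamma^{[I]}-\Gamma^{(I)}\succeq\sum_{J\in\mathcal J}\omega_J\,\frac{\Gamma_Jv_Jv_J^{\mathsf T}\Gamma_J}{1+|v_J|^2}.$$
The right side does not depend on $(X_i)_{i\in I\setminus T}$. We integrate over these variables and use $M_T\succeq\varepsilon n^tQ$. Since $\omega_J$ is independent of $(Q,\Gamma_J,v_J)$, we obtain
$$\mathbb EY\ge\frac{\varepsilon n^t}{2N}\sum_{J\in\mathcal J}\mathbb E\,\frac{|Q\Gamma_Jv_J|^2}{1+|v_J|^2}.$$
As $n^t|\mathcal J|\asymp N$, (6) and (U) provide a deterministic $J=J_n\in\mathcal J$ such that
$$\mathbb E|Q\Gamma_Jv_J|^2\longrightarrow0.\tag{7}$$

Now let $\Gamma_*=\Gamma^{[I\cup J]}$, so that $\Gamma^{(J)}\preceq\Gamma_J\preceq\Gamma_*\preceq\mathbf I$. By (5), and by (6) applied to $J$,
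$$\mathbb E|(\Gamma_*-\Gamma_J)v_J|^2\le\mathbb E\,v_J^{\mathsf T}(\Gamma_*-\Gamma^{[J]})v_J+\mathbb E\,v_J^{\mathsf T}(\Gamma^{[J]}-\Gamma^{(J)})v_J\longrightarrow0.$$
With (7), this gives $\mathbb E|Q\Gamma_*v_J|^2\to0$, hence $\mathbb E\,v_J^{\mathsf T}Q\Gamma_*v_J\to0$.

Since $\Gamma_*$ is independent of $(X_i)_{i\in J}$, this last expectation equals $\operatorname{Tr}(\mathbb E[\Gamma_*]\Sigma'')/N$. By operator convexity of the inverse, $\mathbb E\Gamma_*\succeq(\mathbf I+\Sigma)^{-1}$. Therefore $\operatorname{Tr}[(\mathbf I+\Sigma)^{-1}\Sigma'']=o(p)$. Finally, for every $K$,
$$\operatorname{Tr}\Sigma''\le(1+K)\operatorname{Tr}[(\mathbf I+\Sigma)^{-1}\Sigma'']+\operatorname{Tr}_{>K}\Sigma,$$
and (P) gives $\operatorname{Tr}\Sigma''=o(p)$. ∎

### 3.9. Proof of Lemma 3.4

Let $A_\phi$, $A_\chi$, $A_\psi$ be the matrices whose columns are the values of the three kernels. Let $\partial_s$ be the boundary matrix of the simplex on $[n]$: its entry at $(U\setminus\{i_j\},U)$ is $(-1)^{j-1}$ for $U=\{i_1<\dots<i_s\}$, and its other entries vanish. Then $A_\phi=A_\chi\partial_d+A_\psi$. The standard identity $\partial_d\partial_d^{\mathsf T}+\partial_{d-1}^{\mathsf T}\partial_{d-1}=n\mathbf I$ gives
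$$NS_\phi=nA_\chi A_\chi^{\mathsf T}+NS_\psi-EE^{\mathsf T}+A_\chi E'^{\mathsf T}+E'A_\chi^{\mathsf T},$$
where $E=A_\chi\partial_{d-1}^{\mathsf T}$ and $E'=A_\psi\partial_d^{\mathsf T}$.

By degeneracy, the entries of any one row of $A_\chi$, or of $A_\psi$, are orthogonal in $L^2$. Hence $\mathbb E\|A_\chi\|_{\mathrm F}^2$ and $\mathbb E\|E\|_{\mathrm F}^2$ are $O(pn^{d-1})$, while $\mathbb E\|E'\|_{\mathrm F}^2=O(pn^d)$. The last three terms thus have mean trace norm $O(Np/\sqrt n)$. It remains to note that $n\binom n{d-1}/N=d+O(1/n)$. ∎

### 3.10. Proof of Lemma 3.5

The kernel $g^\circ$ is a signed sum of conditional expectations of $g$, which gives (U). For (L), by Lemma 4.1, it suffices to show that $\mathbb E\kappa_r(M_t)=o(p)$ when $1\le t\le s-1$ and $r=O(p/n)$.

Define $M_t$ from $g^\circ$ by the same formula for any $g\in L^2(\nu^{\otimes s})$, antisymmetric or not. The map $g\mapsto(\mathbb E\kappa_r(M_t)/p)^{1/2}$ is then a seminorm bounded by $\|g\|_2$. By density, we may take $g=f_1\otimes\dots\otimes f_s$ with bounded factors.

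In that case, $g^\circ=E\,\big(f_s(X_s)-\mathbb E[f_s(X_s)\mid\Theta_s]\big)$, where $E$ is a bounded diagonal matrix depending on the first $s-1$ labelled observations. So $M_t$ is a conditional expectation of $EC_{f_s}^\circ E$. By Lemma 4.1, $\kappa_r(M_t)\le C\kappa_r(C_{f_s}^\circ)=o(p)$. ∎

## 4. Appendix

### 4.1. Marčenko–Pastur distributions

We use the following theorem [15, 17]. Let $Z$ be a $p\times N$ matrix with i.i.d. entries of a fixed centered law with variance one, and let $p/N\to q>0$. Let $\Sigma\succeq0$ be deterministic, with ESD converging to a probability measure $\mu$. Then the ESD of $N^{-1}\Sigma^{1/2}ZZ^{\mathsf T}\Sigma^{1/2}$ converges in probability to a law $\mathbb{MP}_q\boxtimes\mu$, whose Stieltjes transform solves
$$m(z)=\int\frac{\mu(\mathrm dx)}{x(1-q-qzm(z))-z}.\tag{8}$$
The case $\mu=\delta_1$ defines $\mathbb{MP}_q$.

Let $b\in(0,1)$ be the unique solution of $b+qb\sigma/(1+b\sigma)=1$. The Verdú–Shamai formula [18] can be written
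$$\int\log(1+\sigma x)\,\mathbb{MP}_q(\mathrm dx)=\log(1+b\sigma)+\frac{b-1-\log b}q.\tag{9}$$
To check it, note that (8) for $\mu=\delta_\sigma$ gives $m(-1)=1/(1+b\sigma)$, and that the right side of (9) is stationary in $b$. Both sides therefore have derivative $b/(1+b\sigma)$ in $\sigma$, and both vanish at $\sigma=0$.

### 4.2. Sums of largest eigenvalues

**Lemma 4.1.** *(i) For $M\succeq0$, $\kappa_r(M)$ is the maximum of $\operatorname{Tr}AM$ over Hermitian $0\preceq A\preceq\mathbf I$ with $\operatorname{Tr}A\le r$. It is attained at a projection. The function $\kappa_r$ is convex and monotone. It satisfies $\kappa_{jr}\le j\kappa_r$ and $\kappa_r(EME^{\mathsf T})\le\|E\|^2\kappa_r(M)$, and $\kappa_r(M\circ R)\le\kappa_r(M)$ for every correlation matrix $R$.*

*(ii) Let $M\succeq0$ be random, with $\operatorname{Tr}M/p$ uniformly integrable, and let $u_n>0$. Then $\mathbb E\operatorname{Tr}_{>\varepsilon u_n}M=o(p)$ for all $\varepsilon>0$ if and only if $\mathbb E\kappa_r(M)=o(p)$ for all integer sequences $r=O(p/u_n)$.*

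*Proof.* Part (i) is Ky Fan's principle and its standard consequences. For the last claim, $\operatorname{Tr}A(M\circ R)=\operatorname{Tr}(A\circ R)M$, and $A\circ R$ is admissible by Schur's product theorem.

For (ii), one direction follows from $\kappa_r(M)\le r\varepsilon u_n+\operatorname{Tr}_{>\varepsilon u_n}M$. For the other, take $r=\lfloor Kp/(\varepsilon u_n)\rfloor$, so that
$$\operatorname{Tr}_{>\varepsilon u_n}M\le\kappa_r(M)+\mathbf 1(\operatorname{Tr}M>Kp)\operatorname{Tr}M,$$
and let $K\to\infty$. ∎

### 4.3. Approximation and concentration

**Lemma 4.2.** *For symmetric $A,A'$ and $\|D\|\le1$,*
$$\big|\operatorname{Tr}D[(A-z)^{-1}-(A'-z)^{-1}]\big|\le\min\big(\eta^{-2}\|A-A'\|_1,\ 2\eta^{-1}\operatorname{rank}(A-A')\big).$$
*Suppose now that $A,A'\succeq0$ are random with mean traces $O(p)$. Then $A\simeq A'$ implies that the Lévy distance between their ESDs tends to zero in probability. This in turn implies $\mathbb E|\log\det(\mathbf I+A)-\log\det(\mathbf I+A')|=o(p)$.*

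*Proof.* The bound follows from the resolvent identity. The ESDs are tight, so the first implication is the continuity theorem for Stieltjes transforms [1]. For the second, truncate $\log(1+x)$ at level $K$. The truncated function is bounded, monotone and Lipschitz, and the remainder is at most $\varepsilon_Kx$ with $\varepsilon_K\to0$. ∎

**Lemma 4.3.** *Assume (U) and $p\asymp n^d$. For $A\in\{S,\widetilde S\}$ and deterministic symmetric $B,D$ with $\|D\|\le1$, the variance of $p^{-1}\operatorname{Tr}D(A+B-z)^{-1}$ is $O(1/n)$. Moreover, $p^{-1}\log\det(\mathbf I+A)-\ell(A)\to0$ in $L^1$.*

*Proof.* Resampling one $X_i$ changes $S$ by a matrix of rank at most $2n^{d-1}$. Resampling one $\tilde a_I$ changes $\widetilde S$ by a matrix of rank at most $2$. Lemma 4.2 and the Efron–Stein inequality bound the variance by $Cn^{2d-1}/p^2$. In particular, $A\simeq A'$ for an independent copy $A'$ of $A$, and Lemma 4.2 gives the last assertion. ∎
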